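# Noise-robust single module identifiability in fully measured linear dynamic networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Process noise can replace external excitation when a module in a dynamic network is identified. Usually, however, one only knows which disturbances are mutually uncorrelated. We determine which modules this knowledge identifies, whatever the noise spectrum may be. The setting is a stable network with known topology, all nodes measured and no algebraic loops, with a noise spectrum that is bounded and uniformly positive definite on the disturbed nodes. For generic modules, in a model set without a bound on the order, we obtain a necessary and sufficient path-based condition that can be checked in polynomial time. When it holds, decorrelating the residuals over any compact finite-order model set that contains the network recovers the module at the rate $N^{-1/2}$. This needs no noise model, and the rate is uniform over disturbances with given moment bounds, including nonstationary ones. When it fails, no estimator is consistent for all such networks and noise spectra.

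## I. Introduction

A linear dynamic network describes a large system by measured signals that are linked by transfer functions, called modules. Often only one module is of interest, and few signals, or none, can be excited on purpose. It then matters how much information the disturbances provide.

Weerts, Van den Hof and Dankers [1] characterized generic identifiability of a single module by counting disjoint paths from excitation and noise sources. Their work builds on the identifiability concept of [2]. Related path-based conditions for partially measured networks are given in [3], [4]. In [1], [2], [4] a noise source is counted when the minimum-phase spectral factor of the noise has prescribed zeros.

Physical insight gives a different kind of information. It says which disturbances are uncorrelated, and so it prescribes zeros of the spectrum itself. These zeros do not in general carry over to the minimum-phase factor, unless they make the spectrum block diagonal. For a known pattern of zeros in the spectrum, the local direct method [5] gives sufficient conditions for consistency and uses a multivariable noise model. This leaves open which modules can be identified by any method.

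The static counterpart of this problem is studied for linear structural equation models. For acyclic graphs, [6] decides when all coefficients are identifiable at all parameter values. For generic coefficients and generic noise there are sufficient criteria, such as [7]–[10].

We give an exact answer for fully measured networks without algebraic loops, when the modules are generic and the noise spectrum is arbitrary within its correlation structure. Feedback, known modules and noise-free nodes are allowed. There are two main results.

1. The noise is worth exactly as much as external excitation of a certain set of nodes. This set is found by alternating two graph operations, and a module is identifiable for all noise spectra if and only if the disjoint-path condition holds for this set (Theorem 1).
2. Under that condition one estimator attains the parametric rate in every compact finite-order model set that contains the network, without modelling the noise (Theorem 3). The noise need not be stationary or have a smooth spectrum, and the other modules need not be identifiable.

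Several ideas come from earlier work. Recursive splitting of a graph into confounded components goes back to [11] and is used for linear models in [8], [9]. Minimum cuts appear in [3], [4], [10]. The spectral factorization argument for two uncorrelated noise blocks is classical [12]. The Laplacian in our counterexample is taken from [6, Lemma 5]. Estimation by decorrelation is known in signal separation [13].

Section II describes the setting and Section III the identifiability concept. Section IV gives the path-based condition, Section V treats estimation, and Section VI discusses the definition. All proofs are in the appendix.

## II. Preliminaries

### A. Network setup

Let $V=\{1,\dots,L\}$ be the nodes of a known directed graph without self-loops. All node signals are measured, and they satisfy

$$w(t)=G(q)w(t)+v(t),\tag{1}$$

where $q$ is the forward shift and $G_{ab}=0$ unless $b\to a$ is an edge. Each edge carries either a known or a parameterized module. An external excitation $r$ is treated as a node without incoming edges, whose component of $v$ is $r$ itself.

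We write $\mathbb T$ for the unit circle, $^*$ for the conjugate transpose and $\|\cdot\|$ for the supremum norm on $\mathbb T$.

**Definition 1 (network matrix).** A network matrix is a real rational matrix $G$ such that

- $G$ agrees with the graph and with the known modules;
- $G$ and $T=(I-G)^{-1}$ are proper and stable;
- $G(\infty)$ is strictly lower triangular. □

The last item confines direct feedthrough to a fixed acyclic subgraph, with the nodes numbered accordingly. Any chosen modules may in addition be required to be strictly proper. The order of the parameterized modules is not bounded.

The knowledge about $v$ consists of a set $D\subseteq V$ of *disturbed* nodes and an undirected *correlation graph* $\mathcal B$ on $D$. External excitations are isolated nodes of $\mathcal B$.

**Definition 2 (noise spectra).** For $\kappa\ge1$, let $\mathcal P_\kappa$ be the set of spectral densities $\Phi$, rational or not, such that almost everywhere on $\mathbb T$

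- the rows and columns outside $D$ are zero;
- $\Phi_{ab}=0$ for distinct $a,b\in D$ that are not adjacent in $\mathcal B$;
- $\kappa^{-1}I\le\Phi_{DD}\le\kappa I$.

The union of these sets is denoted by $\mathcal P$. □

An edge of $\mathcal B$ thus permits correlation and does not require it. A model $(G,\Phi)$ has the node spectrum

$$\Phi_w=T\Phi T^*.\tag{2}$$

Since excitations are nodes, $\Phi_w$ contains all second-order information in the measured signals.

### B. Paths and identifiability

Let $b(Z\to K)$ be the largest number of vertex-disjoint directed paths from $Z\subseteq V$ to $K\subseteq V$. A single node counts as a path. By Menger's theorem, $b(Z\to K)$ is also the smallest size of a node set that meets every path from $Z$ to $K$. The submatrix of $T$ with rows $K$ and columns $Z$ is $T_{KZ}$.

**Proposition 1 (from [14], [3]).** If the modules are regarded as independent variables, then $T_{KZ}$ has rank $b(Z\to K)$. □

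For particular module values the rank can only be smaller. The following definition makes our genericity assumption explicit.

**Definition 3.** A network matrix is *regular* if $\operatorname{rank}T_{KZ}(z)=b(Z\to K)$ for all $K,Z\subseteq V$ and all $z\in\mathbb T$. □

Regularity is preserved under small perturbations of the modules, and it is generic in the usual parameterizations.

**Proposition 2.** Let every known module be a nonzero constant on the only edge that leaves an external excitation. Let the parameterized modules have fixed orders and independent coefficients, with at least two consecutive numerator coefficients free in each. Then almost all parameter values that give a network matrix give a regular one. □

The theorems below also allow other known modules, as long as $G$ is regular.

From now on $G_{ji}$ is a parameterized module, and $Y$ is the set of nodes with a parameterized edge into $j$. Suppose first that $\mathcal B$ is a disjoint union of complete graphs. Then the minimum-phase noise model is block diagonal with free blocks, and the condition of [1, Section IV] for generic identifiability of $G_{ji}$ reads

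$$b(U\to Y)>b(U\to Y\setminus\{i\}),\tag{3}$$

where $U$ is the set of disturbed nodes outside the component of $j$ in $\mathcal B$.

## III. Extension to general noise correlation

The colour of the noise and the strength of the permitted correlations are normally unknown. We therefore ask for uniqueness that does not depend on them.

**Definition 4.** The module $G_{ji}$ is *noise-robustly identifiable* at $G$ if, for all $\Phi,\Phi'\in\mathcal P$ and all network matrices $G'$ with $T'=(I-G')^{-1}$,

$$T\Phi T^*=T'\Phi'T'^*\quad\Longrightarrow\quad G'_{ji}=G_{ji}.\qquad\square$$

For a general correlation graph there are two obvious candidates for the set $U$ in (3). They can give opposite answers.

**Example 1.** Take five disturbed nodes without external excitation. The edges

$$1\to2,\quad 2\to3,\quad 3\to4,\quad 2\to5,\quad 4\to5,\quad 5\to1,\quad 5\to3$$

carry parameterized, strictly proper modules. The target is $G_{54}$, so $Y=\{2,4\}$. Let $\mathcal B_1$ have the edges $\{2,3\},\{2,5\},\{4,5\}$, and let $\mathcal B_2$ have $\{3,4\}$ in addition.

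In both graphs only node 1 lies outside the component of node 5, and (3) fails for $U=\{1\}$. In both graphs $v_1$ and $v_3$ are uncorrelated with $v_5$, and (3) holds for $U=\{1,3\}$. Neither choice distinguishes the two graphs. Yet $G_{54}$ will turn out to be noise-robustly identifiable for $\mathcal B_1$ and not for $\mathcal B_2$. □

## IV. Path-based identifiability conditions

The correct set of sources depends on both graphs and is built recursively.

**Definition 5 (effective sources).** Start from $Z=\emptyset$ and apply the following rules until no node can be added.

- **(R1)** Add $m\in D\setminus\{j\}$ if every path in $\mathcal B$ from $m$ to $j$ contains a node of $Z\setminus\{j\}$.
- **(R2)** Add $m\in V$ if $b(Z\cup\{m\}\to Y)=b(Z\to Y)$.

The resulting set is denoted by $Z^\star$. □

Rule (R1) applies in particular when $\mathcal B$ has no path from $m$ to $j$. A rule that applies to $m$ still applies after $Z$ is enlarged. For (R2) this follows from Proposition 1, because the rule says that column $m$ of the generic matrix $T_{YV}$ lies in the span of the columns $Z$. Hence $Z^\star$ is the smallest set closed under both rules, and the order of the steps is immaterial.

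Rule (R1) collects disturbances that can be separated from $v_j$. Rule (R2) collects nodes that act on the inputs of node $j$ only in directions that are already available. Such a node adds no path, but it can cut a chain of correlations and so release a further disturbance.

**Theorem 1.** Let $G$ be a regular network matrix. Then $G_{ji}$ is noise-robustly identifiable at $G$ if and only if

$$b(Z^\star\to Y)>b(Z^\star\to Y\setminus\{i\}).\tag{4}$$

If (4) fails, then there are rational $\Phi,\Phi'\in\mathcal P$ and a regular network matrix $G'$ with $T\Phi T^*=T'\Phi'T'^*$ and $G'_{ji}\ne G_{ji}$. The matrix $G'$ differs from $G$ only in row $j$ and can be chosen arbitrarily close to $G$. □

Condition (4) is the condition for a noise-free network in which each node of $Z^\star$ has its own external excitation. Its sufficiency covers competing models that differ from the true one in all rows of $G$ and in the noise spectrum at once.

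If $\mathcal B$ is a disjoint union of complete graphs, then (R1) adds $U$ and afterwards nothing more. Rule (R2) does not change the column space of $T_{YZ}$, so (4) reduces to (3).

**Example 2 (Example 1 continued).** For both correlation graphs, (R1) adds node 1. Every path from node 1 to $Y$ contains node 2, so (R2) adds node 2.

For $\mathcal B_1$, node 3 is now cut off from node 5 and is added by (R1). There are then two disjoint paths to $Y$, and (4) holds.

For $\mathcal B_2$, node 3 stays connected to node 5 through node 4. Each of the nodes $3,4,5$ would provide a second disjoint path, so (R2) does not add them. Thus $Z^\star=\{1,2\}$ and both sides of (4) equal one. For every regular $G$ there is a noise spectrum that leaves $G_{54}$ ambiguous. □

The recursion in Definition 5 reflects the complexity of the problem itself.

**Proposition 3.** Deciding (4) from the two graphs takes polynomial time, and this problem is P-complete under logarithmic-space reductions. □

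## V. Estimation without a noise model

For a candidate $G'$, the residual $(I-G')w$ should have the correlation structure of $v$. Let $\Psi$ be a spectrum with Fourier coefficients $\Psi[t]$. We measure its violation of this structure by

$$J(\Psi)=\sum_{(a,b)}\ \sum_{t\in\mathbb Z}2^{-|t|}\,\big|\Psi_{ab}[t]\big|+\sum_{a\notin D}\Psi_{aa}[0]^{1/2},\tag{5}$$

where $(a,b)$ runs over the pairs of distinct disturbed nodes that are not adjacent in $\mathcal B$. Clearly $J$ vanishes on $\mathcal P$.

**Definition 6.** A *compact finite-order model set* is a set $\mathcal G$ of network matrices that is compact for $\|\cdot\|$, and whose modules have uniformly bounded degree and poles in a common disc $|z|\le\rho<1$. □

Under (4), the error in the target module is bounded linearly by this violation.

**Theorem 2.** Let $\mathcal G$ be a compact finite-order model set, let $G\in\mathcal G$ be regular, and let (4) hold. For each $\kappa$ there is a constant $c$ such that

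$$\|G'_{ji}-G_{ji}\|\le c\,J\big((I-G')T\Phi T^*(I-G')^*\big)\tag{6}$$

for all $G'\in\mathcal G$ and all $\Phi\in\mathcal P_\kappa$. □

The set $\mathcal P_\kappa$ imposes no smoothness, while $J$ gives exponentially little weight to distant lags. This is what makes a noise model unnecessary.

Given the data $w(1),\dots,w(N)$, put $W_N(z)=N^{-1/2}\sum_{t=1}^Nw(t)z^{-t}$, and let $\hat G^N$ be any measurable minimizer over $G'\in\mathcal G$ of

$$J\big((I-G')W_NW_N^*(I-G')^*\big).\tag{7}$$

The criterion (7) penalizes the sample cross-covariances of residuals that should be uncorrelated, and the size of residuals that should vanish. It uses neither $\kappa$ nor $Z^\star$.

**Definition 7.** A real zero-mean process $v(t)$, $t\in\mathbb Z$, is *$\kappa$-admissible* if

1. $v_a=0$ for $a\notin D$, and $\mathbb E\,v_a(t)v_b(s)=0$ for all $t,s$ and all distinct $a,b\in D$ that are not adjacent in $\mathcal B$;
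2. every finite collection of the variables $v_a(t)$, $a\in D$, has a covariance matrix between $\kappa^{-1}I$ and $\kappa I$;
3. for all $N,s,a,b$, the sample covariance $N^{-1}\sum_t v_a(t+s)v_b(t)$, summed over $1\le t,\,t+s\le N$, has variance at most $2\kappa^2/N$. □

Stationarity is not assumed. For Gaussian noise, item 3 follows from items 1 and 2, because a quadratic form with matrix $M$ then has variance at most $2\kappa^2\|M\|_F^2$.

**Theorem 3.** Under the assumptions of Theorem 2 there is a constant $c$, depending only on $G$, $\mathcal G$, $\mathcal B$ and $\kappa$, such that

$$\mathbb E\,\|\hat G^N_{ji}-G_{ji}\|\le c\,N^{-1/2}$$

for every $N$ and for data $w=T(q)v$ generated by any $\kappa$-admissible $v$. □

Conversely, suppose that (4) fails. With stationary Gaussian noise, the two models of Theorem 1 generate data with the same distribution. No estimator of $G_{ji}$ is consistent for both, even if it uses higher-order statistics.

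## VI. Discussion on the definition of identifiability

Definition 4, applied at regular $G$, lies between global and generic identifiability. Exceptional modules are set aside, and exceptional noise spectra are not.

One could also set aside a thin set of spectra. Condition (4) is sufficient for that weaker property, and we do not claim that it is necessary. However, any uniqueness gained in this way is not uniform. Suppose that (4) fails, and keep any subset of $\mathcal P$ that is dense for $\|\cdot\|$. Approximating the spectra $\Phi$ and $\Phi'$ of Theorem 1 within this subset gives pairs of models with arbitrarily close node spectra, while their target modules stay a fixed distance apart.

The results have some limits. The competing model in Theorem 1 may have higher order than $G$, so necessity refers to model sets that are rich enough to contain it. The constants in Theorems 2 and 3 come from a compactness argument and are not explicit. The criterion (7) involves the whole network and is in general not convex. Unmeasured nodes and algebraic loops are not covered.

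## VII. Conclusions

For regular, fully measured networks without algebraic loops, a recursive disjoint-path condition decides whether a module is identifiable for all noise spectra with a given correlation graph. If the condition holds, residual decorrelation over a compact finite-order model set containing the network estimates the module at the parametric rate, uniformly over the admissible disturbances. If it fails, two Gaussian models with different target modules cannot be told apart.

## Appendix

### A. Proof of Proposition 2

It suffices to treat one minor $\det T_{KZ}$ with $|K|=|Z|=b(Z\to K)$. Up to sign it equals $f/\det(I-G)$, where $f$ is a complementary minor of $I-G$. By Proposition 1, $f$ is a nonzero real polynomial in the module values. It stays nonzero when the known modules are fixed, because their values can be changed freely by rescaling the excitation signals.

Fix denominators without zeros on $\mathbb T$, and let $p$ be the number of free numerator coefficients. For each $z\in\mathbb T\setminus\{\pm1\}$ these coefficients map affinely onto all complex values of the parameterized modules. So $f=0$ defines a set of dimension at most $p-2$. For $z=\pm1$ they map onto all real values, and the dimension is at most $p-1$. The pairs of coefficients and points $z\in\mathbb T$ with $f=0$ therefore form a semialgebraic set of dimension at most $p-1$. Its projection on the coefficients has measure zero, and Fubini's theorem completes the proof. □

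### B. Two lemmas

Fix $d$ and $\rho<\sigma<1$. Let $\mathcal R$ be the set of proper real rational functions of degree at most $d$ with poles in $|z|\le\rho$.

**Lemma 1.** On $\mathcal R$ the norms $\|\cdot\|$ and $\|\cdot\|_2$ are equivalent. Every bounded sequence in $\mathcal R$ has a subsequence that converges uniformly on $\mathbb T$ to an element of $\mathcal R$. There is a constant $c$ such that every $f\in\mathcal R$ satisfies $|f[k]|\le c\,\|f\|\,\sigma^k$ for $k\ge0$.

*Proof.* Write $f=\alpha/\beta$, where $\beta$ is monic of degree $d$ with roots in $|z|\le\rho$, and $\deg\alpha\le d$. These $\beta$ form a compact set. They are bounded above and away from zero on $\mathbb T$ and on $|z|=\sigma$. So both norms of $f$ are equivalent to the norm of the coefficient vector of $\alpha$, which gives the first two claims. The last is Cauchy's estimate on $|z|=\sigma$. □

Call a matrix function *causal* if it is bounded and analytic in $|z|>1$, including infinity. If $F$ and $F^*$ are both boundary values of causal functions, then $F$ is constant.

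We use the following form of the spectral factorization theorem [15]. If $\kappa^{-1}I\le\Phi\le\kappa I$ on $\mathbb T$, then $\Phi=HH^*$ with $H$ and $H^{-1}$ causal. After multiplication by a constant unitary matrix, $H(\infty)$ is lower triangular with positive diagonal. We call such a factor *normalized*.

In the next lemma, blocks refer to a partition $K=K_1\cup K_2$ of a set of nodes, and triangularity refers to the node numbering.

**Lemma 2.** Let $\Phi$ be block diagonal with $\kappa^{-1}I\le\Phi\le\kappa I$. Let $A$ and $A^{-1}$ be causal, with $A(\infty)$ unit lower triangular.

(a) If $(A\Phi A^*)_{12}=0$, then $A$ is block diagonal.

(b) Let $A$ be block diagonal. Let $E$ be causal with zero diagonal blocks and $E(\infty)$ lower triangular. If $(A\Phi E^*+E\Phi A^*)_{12}=0$, then $E=0$.

*Proof.* Factoring the two blocks separately gives a block diagonal normalized factor $H$ of $\Phi$.

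(a) The matrix $A\Phi A^*$ also has a block diagonal normalized factor $H'$. Then $F=H'^{-1}AH$ is unitary on $\mathbb T$, and both $F$ and $F^*=F^{-1}$ are causal. So $F$ is a constant unitary matrix that is lower triangular with positive diagonal. Hence $F=I$ and $A=H'H^{-1}$.

(b) The Hermitian matrix $A\Phi E^*+E\Phi A^*$ has zero diagonal blocks, so it vanishes. With $F=(AH)^{-1}EH$ this says that $F^*+F=0$. Thus $F$ is constant, skew-Hermitian and lower triangular, and its diagonal is zero. Hence $F=0$ and $E=0$. □

### C. Proof of Theorem 2

Suppose that no constant $c$ exists. Then there are sequences $G^n\in\mathcal G$ and $\Phi^n\in\mathcal P_\kappa$ with

$$\eta_n:=\|G^n_{ji}-G_{ji}\|>0,\qquad J(\Psi)=o(\eta_n),$$

where

$$A=(I-G^n)T,\qquad X=A-I=(G-G^n)T,\qquad \Psi=A\Phi^nA^*.$$

The index $n$ is suppressed in $A$, $X$ and $\Psi$. For functions, $o(\eta_n)$ refers to $\|\cdot\|$.

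The sequences $\eta_n$ and $A$ are bounded, and $A(\infty)$ is unit lower triangular. For suitable fixed $d$ and $\rho$, all entries of $A$ lie in $\mathcal R$. For $a\notin D$ we have $\Psi_{aa}[0]\ge\kappa^{-1}\|A_{aD}\|_2^2$. So (5) and Lemma 1 give

$$A_{aD}=o(\eta_n)\qquad(a\notin D).\tag{8}$$

For $Z\subseteq V$ put $S=(V\setminus Z)\cup\{j\}$. Call $Z$ *settled* if

$$X_{SZ}=o(\eta_n).\tag{9}$$

It is essential that (9) concerns all rows in $S$, and not only row $j$.

The empty set is settled. We show that every settled $Z\subsetneq Z^\star$ is contained in a larger settled subset of $Z^\star$. Since $Z^\star$ is the smallest closed set, one of the two rules applies to some $m\notin Z$.

**Rule (R2).** Choose a set $C$ that meets all paths from $Z\cup\{m\}$ to $Y$, with

$$|C|=b(Z\cup\{m\}\to Y)=b(Z\to Y).$$

Let $Q$ be the set of nodes that have a path to $Y$ containing no node of $C$, and let $Z'=V\setminus Q$. Then $Z'\supseteq Z\cup\{m\}$. The set $C$ meets all paths from $Z'$ to $Y$, so (R2) applies to every node of $Z'$, and $Z'\subseteq Z^\star$.

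All in-neighbours of nodes in $Q$ lie in $Q\cup C$, and so does $Y$. Rows $Q$ and columns $Z'$ of $(I-G)T=I$ therefore give

$$T_{QZ'}=(I-G_{QQ})^{-1}G_{QC}\,T_{CZ'}.$$

The inverse exists as a rational matrix, because $I-G_{QQ}(\infty)$ is unit triangular. For $a\in Q\cup\{j\}$, row $a$ of $G-G^n$ is supported on $Q\cup C$. Hence

$$X_{aZ'}=\mu\,T_{CZ'}$$

for some rational row vector $\mu$.

There are $|C|$ disjoint paths from $Z$ to $Y$, and each meets $C$. So $b(Z\to C)=|C|$. By regularity, $T_{CZ}$ has a bounded right inverse on $\mathbb T$. Since $a\in S$, (9) gives $\mu T_{CZ}=X_{aZ}=o(\eta_n)$. Thus $\mu=o(\eta_n)$ and $X_{aZ'}=o(\eta_n)$. So $Z'$ is settled.

**Rule (R1).** Partition $S$ into three sets:

- $K_0=S\setminus D$;
- $K_1$ is the component of $j$ in the restriction of $\mathcal B$ to $S\cap D$, and is empty if $j\notin D$;
- $K_2$ is the rest of $S\cap D$.

The new nodes added by (R1) are exactly those of $K_2$. By (8) and (9), the set $Z\cup K_2$ is settled once we show that $A_{K_1K_2}=o(\eta_n)$. We may assume that $K_1\ne\emptyset$. Put $K=K_1\cup K_2$ and use the block indices 1 and 2.

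No edge of $\mathcal B$ joins $K_1$ and $K_2$. Therefore $\Phi^n_{12}=0$, and every fixed Fourier coefficient of $\Psi_{12}$ is $o(\eta_n)$. Also $A_{S,V\setminus S}=o(\eta_n)$ by (9). Consequently

$$\Psi_{12}=A_{11}\Phi^n_{11}A_{21}^*+A_{12}\Phi^n_{22}A_{22}^*+o(\eta_n).\tag{10}$$

Let $E^n$ be $A_{KK}$ with its two diagonal blocks set to zero, and let $\lambda_n=\|E^n\|$. Suppose that $\lambda_n$ is not $o(\eta_n)$. Pass to a subsequence along which $\lambda_n/\eta_n$ is bounded away from zero and

- $G^n\to\bar G\in\mathcal G$ and $\lambda_n\to\lambda\ge0$;
- $E^n/\lambda_n\to E$ uniformly, with $\|E\|=1$, by Lemma 1;
- $\Phi^n\to\bar\Phi\in\mathcal P_\kappa$ in the weak-$*$ topology of $L^\infty$.

Then $A\to\bar A=(I-\bar G)T$ uniformly. The inverse $\bar A^{-1}=(I-G)(I-\bar G)^{-1}$ is causal. By (8) and (9), $\bar A$ is block triangular for the partition $(K_0,K,V\setminus S)$. So $\bar A_{KK}$ has the causal inverse $(\bar A^{-1})_{KK}$. Moreover $\bar A_{KK}(\infty)$ is unit lower triangular and $E(\infty)$ is lower triangular.

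Divide (10) by $\lambda_n$ and take the limit of each Fourier coefficient. This is allowed because the factors other than $\Phi^n$ converge uniformly. We obtain

$$\bar A_{11}\bar\Phi_{11}E_{21}^*+E_{12}\bar\Phi_{22}\bar A_{22}^*=0.\tag{11}$$

If $\lambda>0$, the off-diagonal part of $\bar A_{KK}$ is $\lambda E\ne0$, while (11) says that $(\bar A_{KK}\bar\Phi_{KK}\bar A_{KK}^*)_{12}=0$. This contradicts Lemma 2(a). If $\lambda=0$, then $\bar A_{KK}$ is block diagonal, and (11) contradicts Lemma 2(b). Hence $\lambda_n=o(\eta_n)$, and $Z\cup K_2$ is settled.

**Conclusion.** After finitely many steps we find that $Z^\star$ is settled. Row $j$ of (9) gives

$$(G-G^n)_{jY}\,T_{YZ^\star}=o(\eta_n).\tag{12}$$

By (4) and regularity, row $i$ of $T_{YZ^\star}(z)$ is outside the span of the other rows for every $z\in\mathbb T$. So the unit vector $e_i$ lies in the range of this matrix. Its rank is constant on $\mathbb T$, so its pseudo-inverse $T_{YZ^\star}^\dagger$ is bounded. Multiplying (12) on the right by $T_{YZ^\star}^\dagger e_i$ gives $\eta_n=o(\eta_n)$, a contradiction. □

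### D. Proof of Theorem 1

**Sufficiency:** Let (4) hold and let $T\Phi T^*=T'\Phi'T'^*$. Apply Theorem 2 to $\mathcal G=\{G,G'\}$, with $\kappa$ such that $\Phi\in\mathcal P_\kappa$. The right side of (6) is $c\,J(\Phi')=0$, so $G'_{ji}=G_{ji}$.

**Necessity:** Let (4) fail. Write $Z=Z^\star$, $Q=V\setminus Z=\{m_1,\dots,m_\ell\}$ and $h=b(Z\to Y)$.

*Step 1: a perturbation of row $j$.* We construct a proper stable row vector $\delta$, indexed by $Y$, such that $x=\delta T_{YV}$ satisfies

$$\delta_i\ne0,\qquad x_Z=0,\qquad x_m\text{ has no zero on }\mathbb T\text{ for }m\in Q.\tag{13}$$

Since (4) fails, row $i$ of $T_{YZ}$ is a rational combination of the other rows. Clearing denominators gives a proper stable $\delta^0$ with $\delta^0T_{YZ}=0$ and $\delta^0_i\ne0$.

Choose $Z_0\subseteq Z$ with $|Z_0|=h$ such that the columns of $T_{YZ_0}$ span those of $T_{YZ}$ over the rational functions. Let $m\in Q$. Rule (R2) does not apply to $m$, so $T_{Y,Z_0\cup\{m\}}$ has rank $h+1$. Choose a set $Y_m\subseteq Y$ of $h+1$ independent rows, and define the row vector $\delta^m$ by

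$$\delta^m y=\det\begin{bmatrix}T_{Y_mZ_0}&y_{Y_m}\end{bmatrix}\qquad\text{for all column vectors }y.$$

It is proper and stable. Entry $k$ of $\delta^mT_{YV}$ is zero for $k\in Z$. For $k\in Q$ it is, up to sign, a minor of $T$. By regularity this minor is either identically zero or has no zero on $\mathbb T$, and for $k=m$ it has no zero.

Now put

$$\delta=\sum_{s=1}^{\ell}\varepsilon^s\delta^{m_s}+\varepsilon^{\ell+1}\delta^0 .$$

For $m\in Q$, the lowest nonzero coefficient of $x_m$ as a polynomial in $\varepsilon$ has no zero on $\mathbb T$. Also, $\delta_i$ is a nonzero polynomial in $\varepsilon$. So (13) holds for all sufficiently small $\varepsilon>0$.

*Step 2: the second network.* Multiply $\delta$ by $\gamma z^{-1}$ with a small $\gamma>0$, which preserves (13). Extend $\delta$ by zeros to $V$, and set $G'=G-e_j\delta$. Only parameterized modules change, and they change by strictly proper stable terms. We have

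$$A=(I-G')T=I+e_jx,\qquad\det A=1+x_j .$$

For small $\gamma$ the matrix $T'=TA^{-1}$ is stable. Then $G'$ is a regular network matrix, as close to $G$ as desired, and $G'_{ji}\ne G_{ji}$.

For any $\Phi$, the choice $\Phi'=A\Phi A^*$ gives $T'\Phi'T'^*=T\Phi T^*$. It remains to find a rational $\Phi\in\mathcal P$ for which $\Phi'\in\mathcal P$.

*Step 3: the noise spectrum.* If $j\notin D$, then $D\subseteq Z$ by (R1). So $x_D=0$ and $\Phi'=\Phi$ for every $\Phi\in\mathcal P$.

Let $j\in D$, and put $K=(Q\cap D)\setminus\{j\}$. Rule (R1) applies to no node of $K$, so the restriction of $\mathcal B$ to $K\cup\{j\}$ is connected. Let $\Gamma$ be its Laplacian with row and column $j$ deleted. This matrix is positive definite. Its column $l$ has sum one if $l$ is adjacent to $j$, and sum zero otherwise. Define

$$\Phi_{kl}=\frac{\Gamma_{kl}}{x_k\,x_l^*}\quad(k,l\in K),\qquad\Phi_{aa}=1\quad(a\in D\setminus K),$$

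with all other entries zero. By (13), $\Phi$ is a rational element of $\mathcal P$.

The matrix $\Phi'=A\Phi A^*$ differs from $\Phi$ only in row and column $j$. For $l\ne j$,

$$\Phi'_{jl}=\sum_{k\in K}x_k\Phi_{kl}=\begin{cases}1/x_l^*&\text{if }l\in K\text{ is adjacent to }j,\\[2pt]0&\text{otherwise.}\end{cases}$$

So $\Phi'$ has the required zeros. Finally, $\Phi'_{DD}=A_{DD}\Phi_{DD}A_{DD}^*$ is bounded and uniformly positive definite, since $\det A_{DD}=1+x_j$ has no zero on $\mathbb T$. Hence $\Phi'\in\mathcal P$. □

### E. Proof of Theorem 3

Below, $c$ denotes constants that depend only on $G$, $\mathcal G$, $\mathcal B$ and $\kappa$. Put

$$V_N(z)=N^{-1/2}\sum_{t=1}^Nv(t)z^{-t},\qquad\Phi_N=\mathbb E\,V_NV_N^* .$$

By items 1 and 2 of Definition 7, $\Phi_N\in\mathcal P_\kappa$. For $G'\in\mathcal G$ let $A=(I-G')T$. Denote the criterion (7) by $\hat J(G')$, and put $J_0(G')=J(A\Phi_NA^*)$. We claim that

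$$\mathbb E\,\sup_{G'\in\mathcal G}|\hat J(G')-J_0(G')|\le cN^{-1/2}.\tag{14}$$

*Boundary terms.* Write $W_N=TV_N+R_N$, as in [16, Section 2.2]. Shifting the window $1,\dots,N$ by $k$ changes at most $2k$ samples, and $T[k]$ decays exponentially. Hence $\mathbb E\|R_N\|_2^2\le c/N$. Also $\mathbb E\|V_N\|_2^2\le c$.

Replace the residual $(I-G')W_N$ in (7) by $AV_N$. Each Fourier coefficient then changes by at most $c(\|V_N\|_2\|R_N\|_2+\|R_N\|_2^2)$. Each square-root term is an $L^2$ norm and changes by at most $c\|R_N\|_2$. These bounds do not depend on $G'$ and have expectation at most $cN^{-1/2}$.

*Sampling error.* Let $\xi(s)$ be the norm of $(V_NV_N^*-\Phi_N)[s]$. By item 3, $\mathbb E\,\xi(s)\le cN^{-1/2}$ for all $s$. For row vectors $f,g$ with entries in $\mathcal R$, Lemma 1 gives

$$\big|\big(f(V_NV_N^*-\Phi_N)g^*\big)[t]\big|\le c\,\|f\|\,\|g\|\,\Xi(t),\qquad\Xi(t)=\sum_{k,l\ge0}\sigma^{k+l}\xi(t-k+l).\tag{15}$$

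Here $\mathbb E\,\Xi(t)\le cN^{-1/2}$ for all $t$. Taking rows of $A$ for $f$ and $g$ bounds the error in the first sum of (5).

For $a\notin D$, let $f$ be row $a$ of $A$ with the entries outside $D$ set to zero. The two square roots to be compared are those of $p=(fV_NV_N^*f^*)[0]$ and $p_0=(f\Phi_Nf^*)[0]$. Both vanish if $f=0$. Otherwise $p_0\ge\kappa^{-1}\|f\|_2^2$, so (15) and Lemma 1 give

$$|\sqrt p-\sqrt{p_0}|\le\frac{|p-p_0|}{\sqrt{p_0}}\le c\,\|f\|\,\Xi(0)\le c\,\Xi(0).$$

This proves (14).

Since $J_0(G)=J(\Phi_N)=0$ and $\hat J(\hat G^N)\le\hat J(G)$, we have $J_0(\hat G^N)\le2\sup_{\mathcal G}|\hat J-J_0|$. Apply Theorem 2 with $\Phi=\Phi_N$ and take expectations. □

### F. Proof of Proposition 3

At most $L$ nodes are added to $Z$. Each test is a connectivity or maximum flow computation, so the total time is polynomial.

For hardness we reduce from derivability of a variable by propositional Horn rules, which is P-complete [17]. Create a node $j$, and for each variable a node $p$ with an edge $p\to j$ and a correlation edge $\{p,j\}$. For each rule create a node with a directed edge to its conclusion and correlation edges to its premises. All nodes are disturbed and all modules are parameterized.

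Let the *group* of $p$ consist of $p$ and the rules with conclusion $p$. Then $b(Z\to Y)$ is the number of groups that meet $Z$. So (R2) adds $j$ and completes the groups that meet $Z$. Rule (R1) adds no new variable, and it adds a rule exactly when all its premises are in $Z$. Therefore the group of $p$ meets $Z^\star$ if and only if $p$ is derivable. This is condition (4) for $G_{jp}$. □
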